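# Worst-case Bayes' capacity of a single record after private local training

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clients in federated learning often run several noisy gradient steps and upload only the resulting model. Biswas et al. proposed Bayes' capacity as a measure of the reconstruction threat, and computed it for one step of Gaussian or von Mises–Fisher (VMF) noise. We determine how far step-by-step accounting with their formulas can be improved, against an adversary who knows every record but one. The worst case is taken over all clipped, possibly step-dependent, update rules with a constant learning rate.

For $T$ Gaussian steps in dimension $p$, with noise multiplier $\sigma$ and batch size $L\ge2$, let $\rho=T/(2\sigma^2)$ be the Rényi privacy budget. Put $v=L/(\sigma\sqrt p)$, $N=T\min\{v,v^2\}$ and $h=p\log N$. If $p,N\to\infty$ and $\log N=o(T)$, the worst-case log-capacity is
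$$(1+o(1))\big(h-(\sqrt h-\sqrt\rho)_+^2\big).$$
For $p\ge3$ and $\sigma\ge p^{-1/2}$ we find its order for all $T$ and all $L\ge 2$. For VMF noise of concentration $\kappa$, it is $(2+o(1))\kappa\sqrt T$ for every batch size, provided $p,T\to\infty$ and $\kappa\sqrt T=o(p)$. Hence two mechanisms that agree asymptotically in Rényi privacy and in one-step log-capacity can differ by an unbounded factor after local training.

**Index Terms:** Bayes' capacity, Rényi differential privacy, reconstruction attacks, federated averaging, hidden state.

## I. Introduction

In federated learning, a curious server may try to reconstruct training data from the updates it receives. Clients defend themselves by clipping their gradients and adding noise, either Gaussian [2] or directional [3]. Biswas et al. [1] compared these defences using Rényi differential privacy (RDP) and Bayes' capacity. They argued that capacity is the better measure for reconstruction, and that neither measure determines the other.

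Their capacity formulas describe one released gradient. In federated averaging [7], however, a client takes $T$ local steps and releases only the last model, which can also be attacked [8]. The available bound for this setting adds up the $T$ one-step log-capacities [6]. It is exact in the worst case if every iterate is released. This leads to the question we study: *how much less can the final model reveal about a single record, when nothing is assumed about the loss?*

For differential privacy, hiding the iterates gains nothing in the worst case [13], [14]. For Bayes' capacity the gain can be large, but it depends on the other records in the batch. Although the adversary already knows them, their gradients can store intermediate information in the model. We identify how much they can store, and show that this amount and the RDP budget together determine the worst-case leakage in high dimension.

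**Key contributions:**

1. We prove the Gaussian law displayed in the abstract, for $L\ge2$, $p,N\to\infty$ and $\log N=o(T)$ (Theorems 1 and 2). When $\rho=o(h)$ it reads $(1+o(1))\sqrt{2pT\log N}/\sigma$, in place of the composition bound $T\sqrt p/\sigma$. The matching example uses a step-dependent non-convex loss and a target record present in every batch.

2. We determine the order of the Gaussian leakage whenever $p\ge3$, $L\ge2$ and $\sigma\ge p^{-1/2}$ (Theorem 3). In this range, composition is tight up to constants exactly when $\log(2+N)$ is at least of order $T$.

3. We determine the VMF leakage asymptotically when $p\to\infty$ and $\kappa\sqrt T=o(p)$ (Theorem 4). It follows that the safety order given by one-step capacities can be reversed by local training (Section V).

## II. Related Work

*Capacity of noisy gradient descent.* Bayes' capacity bounds the multiplicative gain of every adversary [4], and its logarithm is the maximal leakage [5]. The one-step Gaussian formula appears in [6] and [1]. Mourtada [16] identified the corresponding integral as a Wills functional. The closest earlier multi-step result is that of Issa, Esposito and Gastpar [6], which is linear in $T$. We know of no published sublinear bound on per-record capacity for arbitrary losses.

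*Informed adversaries.* Our threat model is that of Balle, Cherubin and Hayes [9]. Bounds derived from differential privacy [9], [10] control the success of an attack in terms of its baseline success. They do not give a multiplicative factor that is uniform over baselines, which is what capacity provides. Recent work [11] locates the budget at which accurate reconstruction becomes possible for output perturbation.

*Hidden iterates.* Amplification by iteration [12] requires contractive updates. Annamalai [13] excluded it for general losses by letting the other records write a likelihood ratio into the high-order digits of the model; see also [14]. We borrow his idea of using the model as a memory. For capacity, a single likelihood ratio is not enough, and our construction has to fill essentially all the memory available.

*Techniques.* Our use of Hölder's inequality follows the probability preservation argument for RDP [15]. Lemma 1 is an auxiliary estimate that combines two classical ideas: comparison with the extremal bounded drift [17], and the semi-convexity of logarithms of heat flows [18].

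## III. The Privacy Model

*Notation.* Logarithms are natural, $|\cdot|$ is the Euclidean norm, and $p\ge2$. We write $G$ for a standard Gaussian vector in $\mathbb R^p$ and $\varphi$ for its density, so $\sqrt{p-1}\le\mathbb E|G|\le\sqrt p$. The symbols $\asymp$, $\lesssim$ and $\gtrsim$ hide universal constants. Put
$$H_T=\sum_{k=1}^Tk^{-1/2},\qquad \sqrt T\le H_T\le2\sqrt T.$$

### A. Model for local training

The secret $x$ is one record. At step $t$ it contributes a negated clipped gradient $u_t^x(\theta)$ with $|u_t^x|\le1$. The other $L-1$ records contribute $f_t(\theta)$ with $|f_t|\le L-1$. These are arbitrary measurable functions, and $f_t$ does not depend on $x$.

After rescaling, $\theta_0=0$ and the Gaussian algorithm is
$$\theta_t=\theta_{t-1}+f_t(\theta_{t-1})+u_t^x(\theta_{t-1})+\sigma\xi_t,\tag{1}$$
where the $\xi_t$ are independent copies of $G$.

The VMF algorithm of [1] is $\theta_t=\theta_{t-1}+Y_t$. Here $Y_t$ has density $e^{\kappa\langle\mu,y\rangle}/\Phi(\kappa)$ with respect to the uniform distribution on $\mathbb S^{p-1}$, and $\Phi(\kappa)$ is the normaliser. The centre $\mu$ is the direction of $f_t(\theta_{t-1})+u_t^x(\theta_{t-1})$, or a fixed direction if this sum vanishes.

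### B. Model for the reconstruction attack

The adversary knows the update rules and observes only $\theta_T$. If $P_x$ denotes the law of the run on secret $x$, the Bayes' capacity is
$$\mathcal C_{\rm Bayes}=\sup_{F,g}\sum_{x\in F}P_x\big(g(\theta_T)=x\big),$$
over finite sets $F$ of secrets and measurable decoders $g$ with values in $F$. Any function that dominates the density of $\theta_T$ for every $x$ has integral at least $\mathcal C_{\rm Bayes}$.

For lower bounds, let $\Lambda_x$ be the density of $P_x$ with respect to a reference law $P_0$ of the run. By Jensen's inequality,
$$\sum_{x\in F}P_x\big(g(\theta_T)=x\big)=\mathbb E_0\Lambda_{g(\theta_T)}\ge\exp\big(\mathbb E_0\log\Lambda_{g(\theta_T)}\big).\tag{2}$$

**Definition 1 (Worst-case leakage).** $\mathcal L_G$ and $\mathcal L_V$ are the suprema of $\log\mathcal C_{\rm Bayes}$, for the Gaussian and VMF algorithms respectively, over all sets of secrets and all update rules as above.

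Our upper bounds also cover batches of $L$ distinct records drawn independently of the secret. To see this, condition on the schedule, and let a known record take the place of the target whenever the target is absent. The lower bounds use the target in every batch.

The Gaussian results are expressed through
$$\rho=\frac{T}{2\sigma^2},\qquad \omega=\frac{\sqrt T}{\sigma\sqrt p},\qquad v=\frac{L}{\sigma\sqrt p},\qquad N=T\min\{v,v^2\}.$$
Replacing the target's gradients by zero changes the run by at most $\alpha\rho$ in Rényi divergence of order $\alpha$.

The quantity $N$ measures memory. In units of $\sigma$, the batch can move each coordinate a distance $vT$, and can hold it in place to a precision of about $\max\{1,1/v\}$. The ratio of these lengths is $N$.

## IV. Bayes' Capacity for Gaussian Noise

Define
$$\Psi(\rho,h)=h-(\sqrt h-\sqrt\rho)_+^2=\max_{0\le r\le\rho}\big(2\sqrt{rh}-r\big).$$
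This function is non-decreasing in both arguments and homogeneous of degree one. It lies between $\min\{\sqrt{\rho h},h\}$ and twice that quantity.

### A. Upper bounds

**Theorem 1 (Upper bounds).** *For all $p\ge2$, $T,L\ge1$ and $\sigma>0$:*

(i) $\mathcal L_G\le T\sqrt p/\sigma$;

(ii) $\mathcal L_G\le(\sqrt p\,H_T/\sigma)\big(1+\sqrt{2L\omega}\big)$;

(iii) *if $N\ge16$, then* $\mathcal L_G\le\Psi\big(\rho,\;p(5+\log N)\big)$.

Part (i) is a simplified form of the composition bound of [6], included for comparison. For (ii) and (iii), we interpolate between a run without the target and a run in which its gradients are magnified. Appendix A contains the proof.

### B. Lower bounds

We begin with an example in which the known records are inactive and the target's loss is proportional to $|\theta-x|$.

**Proposition 1.** *For $0\le a\le1/\sigma$, we have $\mathcal L_G\ge a\sqrt{p-1}\,H_T-Ta^2/2$.*

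Taking $a=1/\sigma$ shows that Theorem 1(ii) is asymptotically exact when $p\to\infty$ and $L\omega\to0$. Larger batches can force more leakage, up to the limit set by Theorem 1(iii).

**Theorem 2 (Matching lower bound).** *For every $\eta>0$ there is a constant $c$ such that, whenever $L\ge2$, $p\ge c$, $N\ge c$ and $T\ge c\log N$,*
$$\mathcal L_G\ge(1-\eta)\,\Psi(\rho,\;p\log N).$$
*Consequently, $\mathcal L_G=(1+o(1))\Psi(\rho,p\log N)$ if $L\ge2$, $p,N\to\infty$ and $\log N=o(T)$, uniformly in $\sigma$.*

The construction divides the coordinates into small blocks. In each block, $b$ coordinates form a *register* and $s$ coordinates form a *store*. Training proceeds in rounds. In each round the target pushes one register coordinate, chosen by the secret. The known records then find the largest register coordinate, append its index to the store, and clear the register.

The next proposition describes one block when the target is inactive. Let $\gamma_b$ be the expected maximum of $b$ independent standard normal variables.

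**Proposition 2 (Storage scheme).** *Fix integers $b\ge2$, $s\ge1$ and a real $\varepsilon\in(0,1/4]$, and put $d=b+s$. There is a constant $M_0\ge 3$ with the following property. Suppose that $\beta>0$ satisfies*
$$M:=T\min\{\beta,\beta^2\}\ge M_0,\qquad T\ge M_0\log M.$$
*Then there are drifts $f_t:\mathbb R^d\to[-\beta,\beta]^d$, a finite set $F$, a decoder $g:\mathbb R^d\to F$, and vectors $e_t(x)$, $x\in F$, of norm at most one, such that the process $z_0=0$, $z_t=z_{t-1}+f_t(z_{t-1})+\xi_t$, with independent standard Gaussian $\xi_t\in\mathbb R^d$, satisfies*
$$\mathbb E\sum_{t=1}^T\big\langle e_t(g(z_T)),\xi_t\big\rangle\ge(1-2\varepsilon)\,\gamma_b\sqrt{\frac{sT\log M}{\log(8b)}}.$$

These update rules come from step-dependent losses. The target's loss is linear in $\theta$. The known records share a loss that is piecewise a sum of Huber functions, and is differentiable outside a null set. Both propositions and Theorem 2 are proved in Appendix B.

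### C. The order of the leakage

**Theorem 3.** *Let $p\ge3$, $L\ge2$, $T\ge1$ and $\sigma\ge p^{-1/2}$, and put $\ell=\log(2+N)$. Then*
$$\mathcal L_G\asymp\min\Big\{\frac{T\sqrt p}{\sigma},\;\frac{\sqrt{pT\ell}}{\sigma},\;p\ell\Big\}.$$

The three terms describe three phases. Leakage composes linearly while $T\lesssim\ell$. It then grows like $\sqrt{T\ell}$, until the memory of the model is exhausted. The first term is the smallest, up to constants, exactly when $T\lesssim\ell$. Thus, for fixed $p$ and $\sigma$, full composition requires batches of size exponential in $T$. The proof is in Appendix B.

## V. Bayes' Capacity for VMF Noise

The VMF algorithm normalises the batch gradient. One record can therefore control the whole update, while a large batch cannot make the update any longer. As a result, the batch size disappears from the bounds.

**Theorem 4.** *For all $p\ge2$, $T,L\ge1$ and $\kappa>0$,*
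$$\frac{\kappa H_T}{\sqrt{1+2/p}}-\frac{T\kappa^2}{2p}\;\le\;\mathcal L_V\;\le\;\kappa H_T+\frac{6T\kappa^2}{p-1}.$$
*In particular, $\mathcal L_V=(1+o(1))\kappa H_T$ when $p\to\infty$ and $\kappa\sqrt T=o(p)$.*

Appendix C gives the proof. To compare the mechanisms, we first match their RDP guarantees. By [1, Proposition 1], one VMF step has worst-case Rényi divergence
$$\tau_\alpha=\frac1{\alpha-1}\log\frac{\Phi((2\alpha-1)\kappa)}{\Phi(\kappa)}.$$
For fixed $\alpha>1$ and $\kappa=o(p)$, inequality (9) below gives $\tau_\alpha\sim2\alpha\kappa^2/p$. Replacing one record in a Gaussian step gives $2\alpha/\sigma^2$. The two guarantees therefore match at $\kappa=\sqrt p/\sigma$.

**Corollary 1 (Comparison at equal RDP).** *Let $\kappa=\sqrt p/\sigma$, $p\to\infty$ and $\omega\to0$.*

(i) *If $T=1$, or if $L\omega\to0$, then $\mathcal L_G/\mathcal L_V\to1$.*

(ii) *If $L\ge2$, $N\to\infty$ and $\log N=o(T)$, then $\mathcal L_G/\mathcal L_V\sim\sqrt{(\log N)/2}$.*

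*Proof.* Since $\kappa\sqrt T/p=\omega$, Theorem 4 gives $\mathcal L_V\sim\kappa H_T$. Part (i) follows from Theorem 1(i)–(ii) and Proposition 1. In part (ii), $\rho/(p\log N)\to0$, so Theorem 2 gives $\mathcal L_G\sim\kappa\sqrt{2T\log N}$. Finally, $T\to\infty$ and hence $H_T\sim2\sqrt T$. ∎

This also reverses the safety order of [1], when that order is applied per record. Fix $\sigma$ and any $c>1$, take $p=L=T^2$ and $\kappa=c\sqrt p/\sigma$, and let $T\to\infty$. For one step, VMF noise has asymptotically $c$ times the log-capacity of Gaussian noise and $c^2$ times its Rényi divergence. Both measures favour the Gaussian mechanism. After $T$ steps, however,
$$\mathcal L_G/\mathcal L_V\sim c^{-1}\sqrt{\log T}\to\infty.$$
This comparison concerns leakage only, and says nothing about utility.

## VI. Conclusions

One-step capacity accounting can be improved substantially when only the final model is released. For Gaussian noise, in the regime of Theorem 2, the worst-case leakage of a record is asymptotically a function of two quantities: the RDP budget and the memory available to the batch. For VMF noise, in the asymptotic regime of Theorem 4, the batch size plays no role. A comparison of the two mechanisms should therefore take account of the number of local steps and the batch size.

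Our main lower bound uses a purpose-built loss, and we do not claim that ordinary networks attain it. We leave open the sharp Gaussian constants when $N$ is of constant order or $\log N$ is comparable to $T$, and the sharp VMF leakage when $\kappa\sqrt T\gtrsim p$.

## Appendix A. Proofs for Section IV-A

In Appendices A and B we divide (1) by $\sigma$ and write $z_t=\theta_t/\sigma$. The noise is then standard, $|u_t^x|\le1/\sigma$ and $|f_t|\le(L-1)/\sigma$.

### A. An envelope for bounded drifts

**Lemma 1.** *Let $A>0$ and $N_A=T\min\{A/\sqrt p,\,A^2/p\}$. Consider all processes $z_0=0$, $z_t=z_{t-1}+b_t(z_{t-1})+\xi_t$ with $|b_t|\le A$. There is a function $V$ dominating all their densities at time $T$, with $\log\int V\le A\sqrt p\,H_T$. If $N_A\ge1$, there is also such a function with $\log\int V\le p(3+\log N_A)$.*

*Proof.* Call a function $W$ *$k$-regular* if it is positive, integrable, radial and non-increasing in $|z|$, and $\log W(z)+|z|^2/(2k)$ is convex. The density $\varphi$ is $1$-regular. Put
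$$W^{+r}(z)=\sup_{|u|\le r}W(z-u).$$
We establish three facts about a $k$-regular $W$.

First, $W^{+r}$ is $k$-regular. If $w$ is the radial profile of $W$, then $W^{+r}(z)=w((|z|-r)_+)$. The convexity condition is preserved by translations and suprema.

Second, $\varphi*W$ is $(k+1)$-regular. Convolution preserves radial monotonicity. Writing $W(z)=e^{q(z)-|z|^2/(2k)}$ with $q$ convex and completing the square gives
$$(\varphi*W)(z)=\text{const}\cdot e^{-|z|^2/(2k+2)}\;\mathbb E\exp q\Big(\tfrac{k}{k+1}z+\sqrt{\tfrac k{k+1}}\,G\Big).$$
A mixture of log-convex functions is log-convex, which proves the claim.

Third, let $\psi(t)=t$ for $t\le1$ and $\psi(t)=1+\log t$ for $t>1$. Then
$$\int W^{+r}\le\exp\Big(p\,\psi\big(r/\sqrt{pk}\big)\Big)\int W.\tag{3}$$
Indeed, with $c_p$ the area of the unit sphere,
$$I(r):=\int W^{+r}=c_p\Big[\frac{w(0)r^p}{p}+\int_0^\infty w(y)(y+r)^{p-1}dy\Big].$$
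Differentiation gives $I'(r)\le pI(r)/r$. It also gives $I'(r)/I(r)=(p-1)\,\mathbb E|Z|^{-1}$, where $Z$ has density $W^{+r}/I(r)$.

A convex radial function is non-decreasing in the radius, so $W^{+r}(z)e^{|z|^2/(2k)}$ is non-decreasing in $|z|$. Hence $|Z|$ stochastically dominates $\sqrt k\,|G|$. Since $(p-1)\mathbb E|G|^{-1}=\mathbb E|G|\le\sqrt p$, we obtain $I'/I\le\min\{\sqrt{p/k},\,p/r\}$. Integrating proves (3).

Now define $W_1=\varphi$ and $W_{k+1}=\varphi*W_k^{+A}$. Each $W_k$ is $k$-regular. By induction on $k$, the density of $z_T$ at $y$, given $z_{T-k}=z$, is at most $W_k^{+A}(y-z)$. By (3) and $\psi(t)\le t$,
$$\log\int W_{k+1}=\log\int W_k^{+A}\le A\sqrt p\,H_k.$$
Thus $V=W_T^{+A}$ proves the first assertion.

For the second, let $m=\lfloor p/A^2\rfloor$. If $m\ge T$, the first bound is at most $2p$. Otherwise put $S=\xi_1+\dots+\xi_{T-m-1}$. Since $|z_{T-m-1}-S|\le A(T-m-1)$, every density is dominated by
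$$V(y)=\mathbb E\,W_{m+1}^{+AT}(y-S).$$
We have $\log\int W_{m+1}\le2A\sqrt{pm}\le2p$. Also $AT/\sqrt{p(m+1)}\le N_A$, because $m+1\ge\max\{1,p/A^2\}$. Now (3) gives $\log\int V\le2p+p\psi(N_A)$. ∎

### B. Proof of Theorem 1

(i) The density of the whole run is at most
$$\prod_t\varphi^{+1/\sigma}\big(z_t-z_{t-1}-f_t(z_{t-1})\big).$$
By (3), this integrates to at most $e^{T\sqrt p/\sigma}$.

For the other parts, fix $\lambda\in(0,1]$ and use the identity
$$\varphi(w-u)=\varphi(w)^{1-\lambda}\,\varphi(w-u/\lambda)^\lambda\,e^{(1/\lambda-1)|u|^2/2}.$$
Let $q_b$ be the density of $z_T$ under the drift $b$. Multiply the identity over the $T$ steps, and integrate out $z_1,\dots,z_{T-1}$ using Hölder's inequality. This gives
$$q_{f+u^x}\le e^{\rho(1/\lambda-1)}\,q_f^{1-\lambda}\,q_{f+u^x/\lambda}^{\lambda}.$$
Take $V$ from Lemma 1 with any $A\ge(L-1+1/\lambda)/\sigma$. The last factor is at most $V^\lambda$, and $q_f$ does not depend on $x$. A second application of Hölder's inequality yields
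$$\mathcal L_G\le\lambda\log\int V+\rho\,(1/\lambda-1).\tag{4}$$

(ii) Take $A=(L-1+1/\lambda)/\sigma$ and note that $\rho\le(\sqrt pH_T/\sigma)\,\omega/2$. If $\omega\le2L$, choose $\lambda=\sqrt{\omega/(2L)}$. Then (4) gives
$$\mathcal L_G\le\frac{\sqrt pH_T}{\sigma}\Big(1+\lambda L+\frac{\omega}{2\lambda}\Big)=\frac{\sqrt pH_T}{\sigma}\big(1+\sqrt{2L\omega}\big).$$
If $\omega>2L$, choose $\lambda=1$ and use $L\le\sqrt{2L\omega}$.

(iii) Let $h=p(5+\log N)$ and $A=2L/\sigma$. Then $N\le N_A\le4N$, so Lemma 1 provides $V$ with $\log\int V\le h$. If $\rho\ge h$, take $\lambda=1$ in (4). Otherwise take $\lambda=\sqrt{\rho/h}$. This is admissible because, for $N\ge16$,
$$\frac1{\lambda^2}=\frac{2L^2(5+\log N)}{Tv^2}\le\frac{2L^2(5+\log N)}{N}\le L^2.$$
Then (4) gives $\mathcal L_G\le2\sqrt{\rho h}-\rho$. ∎

## Appendix B. Proofs for Sections IV-B and IV-C

Let $P_0$ be the law of the run with $u=0$, and put $\xi_t=z_t-z_{t-1}-f_t(z_{t-1})$. If $|u_t^x|\le a$, then (2) gives
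$$\mathcal L_G\ge\mathbb E_0\sum_t\big\langle u_t^{g(z_T)}(z_{t-1}),\xi_t\big\rangle-\frac{Ta^2}{2}.\tag{5}$$

### A. Proof of Proposition 1

Take $f=0$ and $u_t^x(z)=a(x-z)/|x-z|$, with value zero at $z=x$. Let $F$ increase through finite subsets of a countable dense subset of $\mathbb R^p$, and let $g$ select a nearest point of $F$.

Put $R_t=\xi_t+\dots+\xi_T$ and $k=T-t+1$. Almost surely, $u_t^{g(z_T)}(z_{t-1})\to aR_t/|R_t|$. By exchangeability,
$$\mathbb E\big\langle R_t/|R_t|,\xi_t\big\rangle=\mathbb E|R_t|/k=\mathbb E|G|/\sqrt k.$$
Dominated convergence in (5) finishes the proof. ∎

### B. Proof of Proposition 2

Throughout, $b,s,\varepsilon$ are fixed, and $o(1)$ tends to zero as $M_0\to\infty$, uniformly over admissible $T$ and $\beta$. Put
$$K=\log M,\qquad m=\lceil(2K/\beta)^2\rceil,\qquad\delta=3K\sqrt m\le\frac{9K^2}{\min\{\beta,1\}}.$$

**Step 1: steering a coordinate.** Divide time into consecutive windows of length $m$. Let $E_1$ be the event that, in every window and coordinate, all partial noise sums from the start of the window have absolute value at most $K\sqrt m$. Since $T/m\le M$, the Gaussian maximal inequality gives
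$$P(E_1^c)\le2d(M+1)e^{-K^2/2}=o(1).$$
On $E_1$, every coordinate satisfies, for all $r\le t$,
$$|\xi_r+\dots+\xi_t|\le K\sqrt m\,\big(3+(t-r)/m\big)\le\delta+\beta(t-r)/2.$$

To *steer* a coordinate $z$ towards $c$ means to give it the drift $c-z$, truncated to $[-\beta,\beta]$. Let $w_j$ be its signed distance from a fixed $c$ after $j$ such steps, and number the noise terms from the start of the steering. Then $w_j\le(w_{j-1}-\beta)_++\xi_j$, and so
$$w_j\le\max\Big\{w_0-\beta j+\sum_{i=1}^j\xi_i,\;\;\max_{1\le r\le j}\Big(\sum_{i=r}^j\xi_i-\beta(j-r)\Big)\Big\}.$$
Applying the same argument to $-w_j$ shows that, on $E_1$,
$$|w_j|\le\delta+\big(|w_0|-\beta j/2\big)_+.\tag{6}$$

**Step 2: the drifts.** Set
$$k=\lceil TM^{-\varepsilon}\rceil,\qquad D=\beta k/2,\qquad D_j=D(8b)^{-j},$$
$$n=\Big\lfloor\frac{(1-2\varepsilon)\log M}{\log(8b)}\Big\rfloor,\qquad R=sn,\qquad\tau=\lfloor T/R\rfloor-2k.$$
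Since $R\le sK$ and $T\ge M_0K$, we have $R\tau=(1-o(1))T$. Moreover $D/\delta\ge M^{1-\varepsilon}/(18K^2)$, so $D_n\ge10\delta$ for large $M_0$. Write $[z]_j$ for a nearest point to $z$ in $D_j\mathbb Z$.

The first $b$ coordinates are the register and the other $s$ are the store. There are $R$ rounds, one for each of the $n$ digits of each store coordinate. The digits of a coordinate are written in the order $j=1,\dots,n$. A round has three phases.

- *Listen ($\tau$ steps).* In the first step, steer the register towards zero. In the remaining steps, give it no drift.
- *Write ($k$ steps).* Give the register no drift. If this round writes digit $j$ of the store coordinate $z$, steer $z$ towards $[z]_{j-1}+iD_j$. Here $i\in\{1,\dots,b\}$ is the index of the currently largest register coordinate.
- *Clear ($k$ steps).* Steer the register towards zero.

At all other times, including any steps after the last round, a store coordinate $z$ that holds $j$ digits is steered towards $[z]_j$. Every drift depends only on the step number and the current state.

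**Step 3: the register.** Let $\zeta_r\in\mathbb R^b$ be the total register noise in the listening phase of round $r$, and let $i_r$ be the index of its largest coordinate.

Put $\delta'=(\delta-\beta)_+$. We claim that
$$\delta'\le27K^3\sqrt{T/M}.$$
If $\beta<1$, this follows from $1/\beta=\sqrt{T/M}$. If $\beta\ge1$, then $\delta'\le9K^2$, and $\delta'=0$ unless $\beta<9K^2$. In the remaining case $\sqrt{T/M}=\beta^{-1/2}>1/(3K)$, and the claim follows.

Put $\Delta=56K^3\sqrt{TM^{-\varepsilon}}$. Let $E_2$ be the event that the following hold in every round:

- any two coordinates of $\zeta_r$ differ by more than $\Delta$;
- in each register coordinate, the partial noise sums over the first $k-1$ writing steps are at most $K\sqrt{k-1}$ in absolute value;
- in each register coordinate, the total noise over listening and writing is at most $K\sqrt T$ in absolute value.

A union bound gives
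$$P(E_2^c)\le\frac{Rb^2\Delta}{\sqrt\tau}+4bRe^{-K^2/2}=O\big(K^{9/2}M^{-\varepsilon/2}\big)+o(1)=o(1).$$

Work on $E=E_1\cap E_2$. Suppose that a round begins with every register coordinate within $\delta$ of zero, as the first round does. After listening, the register differs from $\zeta_r$ by at most $\delta'$ in each coordinate. Since $\delta'+K\sqrt{k-1}\le\Delta/2$, each of the $k$ writing steps reads the index $i_r$.

After writing, each register coordinate has absolute value at most $\delta'+K\sqrt T\le28K^3\sqrt T$. For large $M_0$ this is at most $D$, because $\beta\sqrt T\ge\sqrt M$ implies $D\ge\frac12\sqrt T\,M^{1/2-\varepsilon}$. By (6), clearing returns the register to within $\delta$ of zero. By induction, every round $r$ reads $i_r$.

**Step 4: the store.** On $E$, a store coordinate stays within $\delta$ of $q_0=0$ until its first digit is written, by (6). Suppose it is within $\delta$ of $q_{j-1}\in D_{j-1}\mathbb Z$ when round $r$ starts to write digit $j$. Put $q_j=q_{j-1}+i_rD_j$.

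As long as the steering target has been $q_j$, (6) keeps the coordinate within $bD_j+2\delta$ of $q_j$. Its distance from $q_{j-1}$ is then at most
$$2bD_j+2\delta\le D_{j-1}/4+D_{j-1}/5<D_{j-1}/2.$$
Rounding therefore still returns $q_{j-1}$, and the target remains $q_j$ throughout the phase.

The initial distance from $q_j$ is at most $bD_j+\delta\le D=\beta k/2$. So the coordinate ends the phase within $\delta$ of $q_j$. Since $\delta<D_j/2$, subsequent steering has the same target $q_j$. Applying (6) to this whole uninterrupted period keeps the coordinate within $\delta$ of $q_j$ until its next digit is written.

At time $T$, rounding each store coordinate to $D_n\mathbb Z$ and expanding in base $8b$ thus recovers $(i_1,\dots,i_R)$. This defines a decoder $g$ into $F=\{1,\dots,b\}^R$, with an arbitrary value when the expansion is invalid.

**Step 5: the gain.** During the listening phase of round $r$, let $e_t(x)$ be the unit vector of register coordinate $x_r$. At other times let it be zero. On $E$,
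$$\sum_t\langle e_t(g(z_T)),\xi_t\rangle=\sum_r\max_i\zeta_{r,i}.$$
Outside $E$, the left side falls short of the right by at most $2\sum_r|\zeta_r|$. By Cauchy–Schwarz, its expectation is at least
$$R\sqrt\tau\,\Big(\gamma_b-2\sqrt{b\,P(E^c)}\Big)=(1-o(1))\,\gamma_b\sqrt{\frac{(1-2\varepsilon)\,sT\log M}{\log(8b)}}.$$
Since $\sqrt{1-2\varepsilon}>1-2\varepsilon$, a sufficiently large $M_0$ completes the proof. ∎

### C. Proof of Theorem 2

Suppose $p\ge d$, and that $\beta\le v/2$ satisfies the hypotheses of Proposition 2. Run the scheme on $J=\lfloor p/d\rfloor$ disjoint blocks, with zero drift on the unused coordinates. The total known drift has norm at most $\beta\sqrt p\le L/(2\sigma)\le(L-1)/\sigma$, as required.

For a secret $x=(x^1,\dots,x^J)\in F^J$ and $0\le a\le1/\sigma$, take
$$u_t^x=\frac a{\sqrt J}\big(e_t(x^1),\dots,e_t(x^J)\big).$$
Decode each block separately. With $r=Ta^2/2$, inequality (5) gives $\mathcal L_G\ge2\sqrt{rh'}-r$, where $h'$ is defined below. Maximising over $r\in[0,\rho]$ yields
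$$\mathcal L_G\ge\Psi(\rho,h'),\qquad h'=(1-2\varepsilon)^2\,\frac{\gamma_b^2}{2\log(8b)}\,Js\log M.\tag{7}$$

Take $\beta=v/2$, so that $N/4\le M\le N$. Recall that $\gamma_b^2\sim2\log b$ as $b\to\infty$. Given $\eta\in(0,1)$, choose $\varepsilon$ small, then $b$ large, then $s/b$ large, and finally $c$ large. The hypotheses of Proposition 2 then hold, and $h'\ge(1-\eta)p\log N$.

Monotonicity and homogeneity of $\Psi$ give the lower bound. The same two properties turn Theorem 1(iii) into the matching asymptotic upper bound. ∎

### D. Proof of Theorem 3

*Upper bound.* If $N\ge16$, use Theorem 1(i) and (iii). If $N<16$, then $L\omega=v\sqrt T\le16$, and Theorem 1(ii) gives $\mathcal L_G\lesssim p\omega$. The three terms in Theorem 3 are $p\omega\sqrt T$, $p\omega\sqrt\ell$ and $p\ell$. Each is $\gtrsim p\omega$ in this case.

*Lower bound.* Take $b=2$, $s=1$ and $\varepsilon=1/4$, so that $M_0$ is universal. Put $M=\min\{N/4,\,e^{T/M_0}\}$.

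If $M\ge M_0$, choose $\beta\le v/2$ with $T\min\{\beta,\beta^2\}=M$. In (7) we then have $h'\asymp p\min\{\ell,T\}$. Hence
$$\mathcal L_G\gtrsim\min\Big\{\frac{T\sqrt p}\sigma,\;\frac{\sqrt{pT\ell}}\sigma,\;p\ell,\;pT\Big\}.$$
The last term is redundant because $\sigma\ge p^{-1/2}$.

If $M<M_0$, then either $N$ or $T$ is bounded by a universal constant. In the first case $\ell\asymp1$. In the second, $\omega\le\sqrt T\lesssim1$. In both cases the minimum in Theorem 3 is $\lesssim p\min\{\omega,1\}$. Proposition 1, with $a=\min\{\omega,\frac12\}\sqrt{p/T}$, gives
$$\mathcal L_G\ge\tfrac p2\min\{\omega,\tfrac12\},$$
which completes the proof. ∎

## Appendix C. Proofs for Section V

For $U$ uniform on the unit sphere of $\mathbb R^n$, comparison of even moments with those of a Gaussian gives
$$\mathbb E\,e^{\langle w,U\rangle}\le e^{|w|^2/(2n)}.\tag{8}$$
The normaliser has the expansion
$$\Phi(t)=\sum_{j\ge0}\frac{(t^2/2p)^j}{j!}\prod_{i<j}(1+2i/p)^{-1}.$$
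The product lies between $e^{-j(j-1)/p}$ and $1$. Jensen's inequality for the Poisson distribution therefore gives
$$\frac{t^2}{2p}-\frac{t^4}{4p^3}\le\log\Phi(t)\le\frac{t^2}{2p}.\tag{9}$$

### Proof of Theorem 4

Let $P_0$ make $Y_1,\dots,Y_T$ independent and uniform on the sphere. Put $R_t=Y_t+\dots+Y_T$ and $k_t=T-t+1$. For a decoder $g$, let $\mu_t$ be the centre used at state $\theta_{t-1}$ by the secret $g(\theta_T)$. Then
$$\Lambda_{g(\theta_T)}=\Phi(\kappa)^{-T}\exp\Big(\kappa\sum_t\langle\mu_t,Y_t\rangle\Big).$$

*Lower bound.* Use the rules and decoders from the proof of Proposition 1, with $a=1$. Then $\mu_t\to R_t/|R_t|$ almost surely. By (2) and exchangeability,
$$\mathcal L_V\ge\kappa\sum_t\frac{\mathbb E_0|R_t|}{k_t}-T\log\Phi(\kappa).$$
A sum $R$ of $k$ independent uniform unit vectors satisfies $\mathbb E|R|^2=k$ and $\mathbb E|R|^4=k^2+2k(k-1)/p$. By Hölder's inequality,
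$$\mathbb E|R|\ge\frac{(\mathbb E|R|^2)^{3/2}}{(\mathbb E|R|^4)^{1/2}}\ge\sqrt{\frac{k}{1+2/p}}.$$
Together with (9), this proves the lower bound.

*Upper bound.* For arbitrary rules and any decoder,
$$\sum_t\langle\mu_t,Y_t\rangle\le\sum_tX_t+Q,\qquad X_t=\Big\langle\mu_t,\,Y_t-\frac{R_t}{k_t}\Big\rangle,\qquad Q=\sum_t\frac{|R_t|}{k_t}.$$
Let $\mathcal F_t$ be generated by $Y_1,\dots,Y_{t-1}$ and $\theta_T$. The vector $\mu_t$ is $\mathcal F_t$-measurable, and $X_t$ is $\mathcal F_{t+1}$-measurable.

Fix $j>t$, and condition on $Y_t+Y_j$ and on all the other steps. This determines $\mathcal F_t$. The difference $Y_t-Y_j$ is then uniform on a centred sphere of radius at most $2$, in the hyperplane orthogonal to $Y_t+Y_j$. By (8),
$$\mathbb E_0\big[e^{\lambda\langle\mu_t,Y_t-Y_j\rangle}\mid\mathcal F_t\big]\le e^{2\lambda^2/(p-1)}.$$
Since $Y_t-R_t/k_t$ is the average of $Y_t-Y_j$ over $j\ge t$, convexity gives the same bound for $X_t$. Iterating,
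$$\mathbb E_0\,e^{\lambda\sum_tX_t}\le e^{2\lambda^2T/(p-1)}.\tag{10}$$

As a function of $(Y_1,\dots,Y_T)\in\mathbb R^{pT}$, the quantity $Q$ is convex. Its squared Lipschitz constant is at most
$$\sum_{i=1}^T\Big(\sum_{k=i}^T\frac1k\Big)^2=\sum_{k,l\le T}\frac1{\max\{k,l\}}\le2T.$$
Realise $Y_t=G_t/|G_t|$ with independent standard Gaussian $G_t$, and put $\tilde Y_t=G_t/\mathbb E|G|$. Then $\mathbb E[\tilde Y\mid Y]=Y$ and $\mathbb E\,Q(\tilde Y)=H_T$.

Gaussian concentration [19] states that a $C$-Lipschitz function $\phi$ of a standard Gaussian vector satisfies $\mathbb Ee^{\lambda(\phi-\mathbb E\phi)}\le e^{\lambda^2C^2/2}$. Combining this with Jensen's inequality, for $\lambda\ge0$,
$$\mathbb E_0\,e^{\lambda Q(Y)}\le\mathbb E\,e^{\lambda Q(\tilde Y)}\le\exp\Big(\lambda H_T+\frac{\lambda^2T}{p-1}\Big).\tag{11}$$

Finally, use $\Phi(\kappa)\ge1$, Cauchy–Schwarz, and (10)–(11) with $\lambda=2\kappa$. This gives
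$$\log\mathbb E_0\Lambda_{g(\theta_T)}\le\kappa H_T+\frac{6T\kappa^2}{p-1}.$$
By the equality in (2), the supremum of the left side over all rules and decoders is $\mathcal L_V$. ∎
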